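\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rs}[1]{\left\langle #1\right\rangle_j}
\allowdisplaybreaks

\title{The Worst-Case Cost of Limiting the Number of Active Requests under Two-Way Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller at a sink pulls status updates from a remote sampler. Requests and updates cross two first-come first-served links with independent i.i.d.\ service times of finite variance, and the controller observes both links. We determine the worst-case order of the average age of information (AoI) that is lost when at most $K$ requests may be active. For every pair of service-time distributions, the optimal average AoI with $K$ active requests is within a factor $1+C/K^2$ of the optimum with unlimited pipelining, where $C$ is an absolute constant. Two-point distributions show that the exponent cannot be improved. For every request service time $X$ with a finite third moment, the worst relative loss over all update service-time distributions is instead $\Theta(K^{-3})$, with constants that depend only on $\E[X^3]/\E[X]^3$. This case includes geometric, exponential, and deterministic request links. The upper bounds use no structural property of optimal policies.
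\end{abstract}

\section{Introduction}
The age of information (AoI) at a monitor is the time since its freshest sample was taken \cite{KYG,survey}. When the monitor must ask for each sample over a link with delay, it has a reason to ask early: a request can travel to the sampler while an earlier update is still traveling back. Early requests also carry a risk, since their samples may grow stale in a queue.

Moltafet, Leinonen, Codreanu, and Yates \cite{MLCY} introduced a model for this tradeoff. They call a request \emph{active} from its creation until its update is delivered. For geometric service times, they computed optimal policies with one and with two active requests, and found that the second request lowers the AoI.

This leaves open how deep the pipeline has to be. An answer is needed before the optimum of any finite-capacity system can be read as an approximate limit for the two links themselves. For general service times, no optimal pipelined policy is known explicitly. It is not even clear that one capacity can serve all distributions, because a single slow update can last long enough for any number of requests to be served.

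\subsection{Contributions}
We keep the two links and the globally informed controller of \cite{MLCY}, and allow arbitrary service-time distributions with finite second moments. Let $X$ and $Y$ be the request and update service times. Let $\Delta_K$ be the optimal average AoI with at most $K$ active requests. We prove
\[
\sup_{X,Y}\frac{\Delta_K}{\Delta_\infty}=1+\Theta(K^{-2}),
\qquad
\sup_{Y}\frac{\Delta_K}{\Delta_\infty}=1+\Theta(K^{-3})\quad\text{for each $X$ with }0<\E[X^3]<\infty .
\]
Thus a capacity of order $\epsilon^{-1/2}$ gives relative accuracy $\epsilon$ on all links, and this order is necessary. For a geometric request link the order is $\epsilon^{-1/3}$. The extremal distributions depend on $K$. Our constants are large and not optimized, so the results identify rates and do not recommend a particular small $K$.

The two exponents come from two uses of a deep pipeline during a long update transmission. First, the controller can keep refreshing the last sample in the queue, since it does not know when the transmission will end. This is worth order $K^{-3}$. Second, if request delays are very uneven, it can repeat requests until it draws a delay that suits it. This is worth order $K^{-2}$. Our main task is to show that no other use is worth more.

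\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:control} states the theorems and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. Supporting proofs are in the Appendix.

\section{Related Work}\label{sec:related}
When control is instantaneous, a sample should never wait in a queue, so one packet in the system is enough. Optimal waiting rules for this case were found in \cite{lazy,Sun}. Tsai and Wang \cite{TW} and Pan \emph{et al.} \cite{Pan} extended them to random two-way delay, under the restriction to stop-and-wait operation.

Several works remove this restriction when the decisions are made at the sampler. Wang \cite{Wang} gives distribution-dependent converse and achievability bounds when acknowledgments pass through a second queue. Liyanaarachchi and Ulukus \cite{LU} show that sampling periodically ahead of the acknowledgment can help, in a model where queued samples are corrupted. The protocol ACP+ \cite{ACP} adapts the number of updates in flight over an Internet path.

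The closest work is \cite{MLCY}, which treats $K\in\{1,2\}$ with geometric service. Yang, Moltafet, and Sadjadpour \cite{YMS} allow requests at any time, using one-packet buffers with replacement and again geometric service. Both compute policies by value iteration. None of these works bounds the loss as a function of $K$. To our knowledge, no distribution-free rate for $\Delta_K\to\Delta_\infty$ has been published.

We borrow several standard tools. The area decomposition of the AoI is from \cite{KYG}, and the linearization of a ratio objective is from \cite{Dink}. Identity \eqref{eq:id} below is a variant of Kingman's squaring of the waiting-time recursion \cite{King}. Our comparison of congestion levels $j$ and $2j$ is in the spirit of good-$\lambda$ inequalities \cite{BG}. Two-point service times with an atom at zero were used in \cite{Sun} to show that waiting can help.

\section{System Model and AoI Definition}\label{sec:model}
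\subsection{System Model}
\subsubsection{Request Messaging}
Time is continuous, and packet $1$ is sampled at time $G_1=0$. For $i\ge2$, request $i$ is sent at time $S_i\ge G_{i-1}$ and occupies the controller server for a time $X_i$. Packet $i$ is sampled on its arrival, at $G_i=S_i+X_i$. The condition $S_i\ge G_{i-1}$ loses nothing. A controller that observes its server can hold each request until the server is free, which changes no sampling time and adds no active request.

\subsubsection{Status Updating}
The sampler server transmits packets in order, without preemption. Packet $i$ needs a time $Y_i$ and is delivered at $D_i=\max\{G_i,D_{i-1}\}+Y_i$, with $D_1=Y_1$. The service times are mutually independent copies of nonnegative random variables $X$ and $Y$. We write
\[
x=\E[X],\quad y=\E[Y],\quad x_2=\E[X^2],\quad y_2=\E[Y^2],\quad \sigma^2=x_2+y_2,
\]
and assume throughout that $x>0$ and $\sigma<\infty$.

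Let $I_i=G_i-G_{i-1}$ be the interarrival time and $T_i=D_i-G_i$ the system time. The waiting time of packet $i$, and the idle time of the sampler server just before it, are
\[
W_i=(T_{i-1}-I_i)^+,\qquad U_i=(I_i-T_{i-1})^+ .
\]
With $W_1=0$, we have $T_i=W_i+Y_i$.

\subsubsection{Policies and System Capacity}
The controller knows the two distributions and has an independent random seed $\omega$. As in the control problems of \cite{MLCY}, it sees each sampling and each delivery when it occurs. In particular, it sees a service of length zero at once. A policy chooses each $S_i$ as a stopping time of these observations, with $\E[S_i^2]<\infty$. It has \emph{capacity $K$} if $S_{i+K}\ge D_i$ for all $i$. Capacity $K=\infty$ imposes no constraint.

Let $\F_i$ be generated by $\omega$, $X_2,\dots,X_i$, and $Y_1,\dots,Y_{i-1}$. Then $G_i$ and $W_i$ are $\F_i$-measurable, and $Y_i$ and all later service times are independent of $\F_i$.

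\subsection{AoI Definition}
The AoI is $\delta(t)=t-G_i$ for $D_i\le t<D_{i+1}$, and $\delta(t)=t$ for $t<D_1$. Following \cite{Sun}, the average AoI of a policy $\pi$ is
\[
\Delta(\pi)=\limsup_{n\to\infty}\frac{\E\bigl[\int_0^{D_n}\delta(t)\,dt\bigr]}{\E[D_n]} .
\]
Integrating between deliveries, and using the independence of $Y_i$ and $I_i$, gives
\begin{equation}\label{eq:area}
\E\Bigl[\int_0^{D_n}\delta(t)\,dt\Bigr]
=\E\Bigl[\sum_{i=2}^n\bigl(\tfrac12I_i^2+I_iW_i\bigr)+yG_n+\tfrac12T_n^2\Bigr].
\end{equation}
Let $\Delta_K$ be the infimum of $\Delta(\pi)$ over policies of capacity $K$. We study the relative loss
\[
\epsilon_K(X,Y)=\frac{\Delta_K}{\Delta_\infty}-1 .
\]

\section{Optimal Control with $K$ Active Requests}\label{sec:control}
\subsection{Main Results}
All statements refer to the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:two}
There are absolute constants $c,C>0$ such that, for every $K\ge1$,
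\[
\frac{c}{K^2}\le\sup_{X,Y}\epsilon_K(X,Y)\le\frac{C}{K^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:three}
For each $\Lambda\ge1$ there are $c_\Lambda,C_\Lambda>0$ such that, for every $X$ with $\E[X^3]\le\Lambda x^3$ and every $K\ge1$,
\[
\frac{c_\Lambda}{K^3}\le\sup_{Y}\epsilon_K(X,Y)\le\frac{C_\Lambda}{K^3}.
\]
\end{theorem}

All geometric, exponential, and deterministic $X$ satisfy the hypothesis with $\Lambda=6$.

\begin{corollary}
As $\epsilon\to0$, the least $K$ with $\epsilon_K\le\epsilon$ for all $(X,Y)$ is $\Theta(\epsilon^{-1/2})$. For a fixed $X$ with finite third moment, the least $K$ with $\epsilon_K\le\epsilon$ for all $Y$ is $\Theta(\epsilon^{-1/3})$.
\end{corollary}

We prove both upper bounds together, with $s=2$ for Theorem~\ref{thm:two} and $s=3$ for Theorem~\ref{thm:three}. From now on, $C$ denotes a constant that may change from line to line. It is absolute when $s=2$ and depends only on $\Lambda$ when $s=3$.

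The plan is to cut the trajectory of an unrestricted policy wherever many packets accumulate. Each uncongested piece, once its queue has been drained, can be run with capacity $K$, so it cannot beat $\Delta_K$. We then show that the congested pieces pay for nearly all of the draining.

\subsection{Reduction to Blocks}
\begin{definition}
A \emph{$K$-block} is a policy of capacity $K$ run until time $G_N$, where $N\ge2$ is a bounded $(\F_i)$-stopping time with $W_N=0$. For a parameter $\beta$, its cost is
\[
J_\beta=\sum_{i=2}^Nc_i,\qquad c_i=\varphi(I_i)+I_iW_i,\qquad \varphi(u)=\tfrac12u^2-\beta u .
\]
\end{definition}
At time $G_N$ the system is back in its initial state. Define
\[
f_i=\varphi(T_i)-\varphi(W_i)=\varphi(Y_i)+Y_iW_i,\qquad h_i=\varphi(U_i)+U_iT_{i-1}.
\]
Checking the cases $I_i\le T_{i-1}$ and $I_i>T_{i-1}$ gives $c_i=\varphi(T_{i-1})-\varphi(W_i)+h_i$. Hence, for $b<e$,
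\begin{equation}\label{eq:id}
\sum_{b<i\le e}c_i=\varphi(T_b)+\sum_{b<i<e}f_i+\sum_{b<i\le e}h_i-\varphi(W_e).
\end{equation}

\begin{lemma}\label{lem:block}
Let $1\le K\le\infty$ and $\beta_K=\Delta_K-y$.
\begin{enumerate}
\item[(a)] Every $K$-block satisfies $\E[J_{\beta_K}]\ge0$.
\item[(b)] For each $\beta>\beta_K$, some $K$-block with deterministic $N=n+1$ satisfies $\E[J_\beta]<0$ and $n\sigma^2\le4\beta\,\E[G_N]$.
\item[(c)] $\sigma/\sqrt8\le\beta_K\le\sqrt{\E[(X+Y)^2]}\le\sqrt2\,\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\subsection{Draining the System}
Suppose that packet $b$ has just been sampled and that we wish to end a block. Fix spacings $0<d_1\le\dots\le d_r$. In the \emph{drain}, the controller sends up to $r$ further requests, called \emph{probes}. Probe $l$ is sent a time $d_l$ after the preceding sample, provided that packet $b$ is still undelivered. As soon as no request is active, the controller sends a closing request, whose sample ends the block.

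Put $t_l=d_1+\dots+d_l$ and $t_0=0$. Define $g(\tau)=d_{l+1}$ for $t_l\le\tau<t_{l+1}$ with $l<r$, and $g(\tau)=\tau$ for $\tau\ge t_r$.

\begin{lemma}\label{lem:drain}
Let $\beta\ge0$. Given the past and the system time $T_b=\tau$, the expected cost $\E[\sum_{i>b}c_i]$ of the drain is at most
\begin{equation}\label{eq:drain}
\varphi(\tau)+C\Bigl[x_2+ry_2+r^2y^2+ry\tau+\Bigl(x+\frac{x_2}{d_1}\Bigr)g(\tau)+\frac{\min\{x_2\tau,\E[X^3]\}}{d_1}\Bigr],
\end{equation}
where $C$ is absolute. If $\sigma=1$, then for each $r\ge1$ there are spacings, not depending on $\tau$, for which this is at most $\varphi(\tau)+C\Psi_r(\tau)$, where
\[
\Psi_r(\tau)=1+ry_2+r^2y^2+ry\tau+\eta_r(r^2x^2+\tau^2),\qquad \eta_r=\frac1{r^{s-1}(1+ry_2)} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drain}.
\end{proof}

\subsection{Cutting an Unrestricted Policy}
For the rest of the upper-bound proof, scale time so that $\sigma=1$ and set $\beta=\beta_K\le\sqrt2$. Fix an $\infty$-block with $N=n+1$.

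We divide packets $1,\dots,n$ into \emph{rounds}. The first round has head $a=1$. The round with head $a$ consists of packet $a$ and all later packets sampled strictly before $D_a$. If it has $k$ packets, the next head is $a+k$. Packet $i$ of this round has \emph{rank} $i-a+1$, and packet $n+1$ has rank $1$. The rank of packet $i$ is $\F_i$-measurable and is known to the controller at time $G_i$.

A round is \emph{$j$-long} if $k\ge j$. For such a round, let $b=a+j-1$ be its packet of rank $j$, and let $H=\sum_{b<i<a+k}Y_i$. We write $\rs{Z}$ for the expected sum of a quantity $Z$ over all $j$-long rounds. Define
\[
P_j=\rs{1},\qquad \ell_j=\rs{D_a-G_b},\qquad
\Gamma_j=\Bigl\langle \tfrac14H^2+\tfrac14U_{a+k}^2+\sum_{b<i<a+k}Y_i(D_a-G_i)\Bigr\rangle_j .
\]
These are finite and nonnegative. The quantity $\Gamma_j$ measures what the policy pays for going beyond rank $j$.

\begin{lemma}\label{lem:cut}
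If $1\le r\le j\le K/3$, then $\E[J_\beta]\ge\Gamma_j-C\rs{\Psi_r(T_b)}$.
\end{lemma}
\begin{proof}
Put $e_1=1$. If $e_t\le n$, let $b_t$ be the first index in $\{e_t,\dots,n\}$ of rank $j$, or $b_t=n+1$ if there is none. If $b_t\le n$, let $e_{t+1}$ be the first $i>b_t$ that has rank at most $j$ and $W_i\le\beta$. The index $n+1$ always qualifies. These are stopping times. They split the cost into \emph{segments} $e_t<i\le b_t$ and \emph{stretches} $b_t<i\le e_{t+1}$. All packets $e_t,\dots,b_t$ have rank at most $j$.

\emph{Segments.} Condition on $e_t=e\le n$ and on $\F_e$. Consider a second system that starts with packet $e$ alone and has the same subsequent service times. Its controller is given the conditioned values, so it knows $D_1,\dots,D_{e-1}$, and it sends requests at the original times. This is feasible. Indeed, its delivery times satisfy $D_i'\le D_i$, and at time $D_i'$ it learns $Y_i$ and can compute $D_i$. It therefore has every observation of the original controller in time. If $b_t\le n$, it starts the drain of Lemma~\ref{lem:drain} at $G_{b_t}$, with independent service times. Otherwise it stops at $G_{n+1}$.

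This is a $K$-block. When a packet is sampled, the head of the preceding round and all earlier packets have been delivered. Up to time $G_{b_t}$, the second system thus holds at most $2j-1$ updates and one request. The drain adds at most $r\le j$ probes.

The second system has the same $I_i$ and no larger $W_i$, so the segment costs no more there. Its drain starts from some $\tau\le T_{b_t}$. We have $\Psi_r(\tau)\le\Psi_r(T_{b_t})$ and $\varphi(\tau)\le\varphi(T_{b_t})+\beta^2/2$. Since $\Psi_r\ge1$, Lemmas~\ref{lem:block}(a) and~\ref{lem:drain} show that the expected total cost of the segments is at least
\begin{equation}\label{eq:seg}
-\E\Bigl[\sum_{t:\,b_t\le n}\varphi(T_{b_t})\Bigr]-C\rs{\Psi_r(T_b)} .
\end{equation}

\emph{Stretches.} Apply \eqref{eq:id} to each stretch. The term $-\varphi(W_{e_{t+1}})$ is nonnegative. An interior packet of rank at most $j$ has $W_i>\beta$, so $f_i\ge0$. Every packet of rank above $j$ is interior to some stretch, and it has $W_i=D_a-G_i+\sum_{a<l<i}Y_l$. Hence each $j$-long round contributes
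\[
\sum_{b<i<a+k}f_i\ge\varphi(H)+\sum_{b<i<a+k}Y_i(D_a-G_i).
\]
All interior packets have $W_i>0$ and therefore $h_i=0$. The last packet of a stretch has $h_i\ge\varphi(U_i)$.

If a $j$-long round has $U_{a+k}>0$, then packet $a+k$ ends a stretch. To see this, note that its packet $b$ lies in some $[b_t,e_{t+1})$, that no packet of rank above $j$ ends a stretch, and that packet $a+k$ has rank $1$ and does not wait.

Finally, $\varphi(u)\ge u^2/4-\beta^2$, and there are no more stretches than $j$-long rounds. The expected total cost of the stretches is thus at least
\[
\E\Bigl[\sum_{t:\,b_t\le n}\varphi(T_{b_t})\Bigr]+\Gamma_j-2\beta^2P_j .
\]
Adding \eqref{eq:seg} proves the lemma.
\end{proof}

\subsection{Proof of the Upper Bounds}
We track the loads that long rounds put on the forward and reverse links:
\[
A_j=(jy_2+j^2y^2)P_j+jy\,\ell_j,\qquad B_j=\eta_j(jx_2+j^2x^2)P_j .
\]
Let $E_j=nj^{-s}+(A_j+\Gamma_j)/j$.

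\begin{lemma}\label{lem:mom}
For every $j\ge1$, we have $P_j\le n$, $\ell_j\le ny$, and
\begin{align}
jy\rs{T_b}&\le A_j, & \eta_j\rs{T_b^2}&\le CE_j,\label{eq:m1}\\
A_{2j}&\le32\,\Gamma_j, & B_{2j}&\le\tfrac1{32}B_j+CE_j.\label{eq:m2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

We may assume $\beta_\infty<\beta_K$. Take $\beta'\in(\beta_\infty,\beta_K)$, and let the $\infty$-block above be the one that Lemma~\ref{lem:block}(b) gives for $\beta'$. Its advantage $\mathcal D=-\E[J_{\beta_K}]$ satisfies
\begin{equation}\label{eq:adv}
\mathcal D\ge(\beta_K-\beta')\E[G_N]\ge(\beta_K-\beta')\,n/6>0 .
\end{equation}

Let $0<\theta<1/2$, $2/\theta\le j\le K/3$, and $r=\lceil\theta j\rceil$. Then $r\le2\theta j\le j$ and $\eta_r\le\theta^{-3}\eta_j$. By \eqref{eq:m1},
\[
\rs{\Psi_r(T_b)}\le P_j+4\theta A_j+C\theta^{-3}(B_j+E_j).
\]
We next bound $P_j$. If $jy_2\ge1/\theta$, then $P_j\le\theta A_j$. Otherwise $1+jy_2\le2/\theta$ and $y_2<1/2$, so $x_2>1/2$. For $s=2$ this gives $B_j\ge\theta x_2P_j/2$. For $s=3$ it gives $B_j\ge\theta x^2P_j/2$, and $x_2\le\E[X^3]^{2/3}\le\Lambda^{2/3}x^2$. In all cases, $P_j\le\theta A_j+CB_j/\theta$.

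Lemma~\ref{lem:cut} now yields
\[
\mathcal D+\Gamma_j\le C_1\theta A_j+C_1\theta^{-3}\Bigl(B_j+nj^{-s}+\frac{A_j+\Gamma_j}{j}\Bigr),
\]
where $C_1$ does not depend on $\theta$. Fix $\theta$ so that $4C_1\theta\le2^{-10}$. Once $j$ exceeds a constant, the last fraction can be absorbed, and
\begin{equation}\label{eq:key}
\mathcal D+\Gamma_j\le2^{-10}A_j+C_2(B_j+nj^{-s})
\end{equation}
for a constant $C_2\ge1$.

Set $\lambda=2^{12}C_2$ and $V_j=A_j+\lambda B_j$. Since $\mathcal D>0$, \eqref{eq:m2} and \eqref{eq:key} give
\[
A_{2j}\le\frac{A_j}{32}+\frac{\lambda B_j}{128}+Cnj^{-s},\qquad
\lambda B_{2j}\le\frac{\lambda B_j}{32}+\frac{CV_j}{j}+Cnj^{-s}.
\]
Hence there is a constant integer $j_0$ such that, for $j_0\le j\le K/3$, both \eqref{eq:key} and
\[
V_{2j}\le\tfrac1{16}V_j+Cnj^{-s}
\]
hold. Lemma~\ref{lem:mom} also gives $V_{j_0}\le Cn$. As $2^s/16\le1/2$, induction shows that $j^sV_j\le Cn$ for all $j=2^tj_0\le K/3$.

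If $K\ge3j_0$, the largest such $j$ exceeds $K/6$, and \eqref{eq:key} gives $\mathcal D\le CnK^{-s}$. Using \eqref{eq:adv} and letting $\beta'\downarrow\beta_\infty$, we get $\beta_K-\beta_\infty\le CK^{-s}$. For $K<3j_0$, the same bound follows from Lemma~\ref{lem:block}(c). In the original time unit,
\[
\Delta_K-\Delta_\infty\le C\sigma K^{-s}.
\]
Since $\Delta_\infty\ge\sigma/\sqrt8$, the upper bounds of both theorems follow.\hfill$\square$

\begin{remark}
The upper bounds also hold in slotted time, as used in \cite{MLCY}, where service times are positive integers and requests are sent at integer times. Round up the spacings $d_l$ and the wait $z$ in Appendix~\ref{app:block}. This adds at most one slot to $g$ and to the upper bound on $\beta_K$, which changes only constants because a slot is at most $\sigma$. The slotted average AoI is smaller by $1/2\le y$, so it is still at least $\sigma/\sqrt8$.
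\end{remark}

\section{Average AoI Analysis of Worst-Case Systems}\label{sec:lower}
In both constructions, $Y$ is zero except with a small probability $p$. For a block, \eqref{eq:id} gives
\[
J_\beta=\varphi(Y_1)+R,\qquad R=\sum_{1<i<N}f_i+\sum_{1<i\le N}h_i .
\]
A \emph{$K$-cycle} is a $K$-block in which $N$ is the first $i\ge2$ with $W_i=0$. Let $\kappa(\beta)=\min_{z\ge0}\E[\varphi(z+X)]$. The minimum is attained at $z=(\beta-x)^+$.

\begin{lemma}\label{lem:comp}
Let $\Pr(Y>0)=p>0$. Suppose that some $\infty$-block has $\E[R\mid Y_1>0]\le R_0$ at $\beta=\beta_\infty$. Suppose also that every $K$-cycle has $\E[R\mid Y_1>0]\ge R_1$ for all $\beta>\beta_K$ close enough to $\beta_K$. Then
\[
\epsilon_K(X,Y)\ge\frac{p(R_1-R_0)}{9\sigma^2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

\subsection{Two-Point Service Times: Lower Bound in Theorem~\ref{thm:two}}
Let $X$ and $Y$ take values in $\{0,1\}$, with
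\[
\Pr(X=1)=q=\frac1{20K},\qquad \Pr(Y=1)=p=\frac{q^2}{100}.
\]
Since $\E[(X+Y)^2]<q+q^2$, Lemma~\ref{lem:block}(c) lets us assume $\beta^2\le q+q^2$. Then $\beta\le1/4$, every $f_i$ is nonnegative, and
\[
\kappa(\beta)\ge\tfrac12(\operatorname{Var}X-\beta^2)\ge-q^2 .
\]
We condition on $Y_1=1$.

\subsubsection{Unlimited Capacity}
At time $0$, send requests one after another until one has $X_i=1$ or $n_0$ have been sent. A request with $X_i=1$ is sampled at time $1$. If its packet does not wait, end the block there, in which case $R=0$. Otherwise, or if there is no such request, wait until the system is empty and send a closing request, with service time $X'$.

Let $H$ be the total update service time of the burst. The burst size is independent of these service times and is dominated by a geometric variable of mean $1/q$. Thus $\E[H]\le p/q$ and $\E[H^2]\le p/q+2p^2/q^2\le2p/q$. Moreover,
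\[
R\le H+\tfrac12H^2+X'\bigl(H+\tfrac32\bigr)\mathbf 1\{H\ge1\text{ or no request of the burst has }X_i=1\}.
\]
The last term has mean at most $\frac52p+\frac32q(1-q)^{n_0}$. For large $n_0$, we may therefore take $R_0=3p/q=0.03q$.

\subsubsection{Capacity $K$}
Consider request $i$ of a $K$-cycle, and condition on $\F_{i-1}$ and $Y_{i-1}$. This fixes $z=S_i-D_{i-1}$ and $T_{i-1}\ge-z$, and $U_i=(z+X_i)^+$. The conditional mean $\bar h_i$ of $h_i$ is bounded as follows.
\begin{itemize}
\item If $z\le-1$, then $\bar h_i=0$.
\item If $-1<z<0$, put $u=1+z$. Then $\bar h_i\ge qu(1-u/2-\beta)\ge0$, and this is at least $q/4$ when $z\ge-1/2$.
\item If $z\ge0$, then $\bar h_i\ge qT_{i-1}-q^2$. Such a request ends the cycle, so there is at most one.
\end{itemize}
Let $i^*$ be the first request sent at or after time $1/2$. The capacity constraint gives $S_{K+1}\ge1$, so at most $K-1$ requests are sent before time $1/2$. With probability at least $1-2Kq=0.9$, all of them have $X_i=Y_i=0$. This event is decided before $X_{i^*}$ is drawn. On it, request $i^*$ belongs to the cycle, $D_{i^*-1}=1$, and $T_{i^*-1}>1/2$. In particular $z\ge-1/2$ for this request. Summing over requests,
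\[
\E[R\mid Y_1=1]\ge0.9\,q/4-q^2\ge q/6=:R_1 .
\]
We have $R_1-R_0\ge q/8$ and $\sigma^2\le2q$. Lemma~\ref{lem:comp} gives $\epsilon_K\ge p/144$, which is a constant multiple of $K^{-2}$.\hfill$\square$

\begin{remark}
Service times of length zero are not essential here. Add a constant $\zeta>0$ to both $X$ and $Y$. This cannot decrease $\beta_K$, since the original system reproduces any block of the new one, with no larger waiting times, by sending each request $\zeta$ later. Conversely, the new system can follow a fixed $\infty$-block of the original one by delaying request $i$ by $(2i-3)\zeta$. Delivery $i$ is then late by at most $(2i-1)\zeta$, so all observations arrive in time. Each $I_i$ grows by $2\zeta$, and no $W_i$ grows. By Lemma~\ref{lem:block}, the lower bound persists, with a smaller constant, for small $\zeta$.
\end{remark}

\subsection{A Fixed Request Link: Lower Bound in Theorem~\ref{thm:three}}
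Scale time so that $x=1$. Let $L=\alpha K$, where $\alpha\ge8$ will depend only on $\Lambda$. Let $Y$ be uniform on $[L,2L]$ with probability $p=L^{-3}$, and zero otherwise. Then $y\le2/L^2$, $y_2\le4/L$, and $1\le\sigma\le C$. Here and below, $C$ does not depend on $\alpha$. We may assume $\beta\le2\sigma$, and we take $\alpha$ large enough that $L\ge2\beta$. Then every $f_i$ is nonnegative. We condition on $Y_1>0$.

\subsubsection{Unlimited Capacity}
Start a drain at time $0$, with $r=\lceil2L\rceil+1$ and all $d_l=1$. Then $g(Y_1)=1$, and every term in the bracket of \eqref{eq:drain} is bounded. So we may take $R_0=C$.

\subsubsection{Capacity $K$}
In a $K$-cycle, $h_i=0$ for $i<N$, so $R\ge U_NT_{N-1}-\beta^2/2$. Let $\tilde S_i$ and $\tilde G_i$ be the request and sampling times that occur as long as packet $1$ is undelivered, with value $\infty$ for requests that are not sent. They do not depend on the update service times, and $\tilde S_{K+1}=\infty$. The events
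\[
F_i=\bigl\{\tilde G_i+\alpha/4\le Y_1\le\tilde S_{i+1}\bigr\},\qquad 1\le i\le K,
\]
are disjoint. If none occurs, then $Y_1$ lies in a set that is independent of $Y_1$ and has length at most $L/4+X_2+\dots+X_K$. Hence $\sum_i\Pr(F_i)\ge3/4-1/\alpha\ge5/8$.

On $F_i\cap\{Y_2=\dots=Y_i=0\}$, we have $D_i=Y_1\le S_{i+1}$. Thus $N=i+1$, $T_{N-1}\ge\alpha/4$, and $U_N\ge X_{i+1}$. The event $F_i$ is independent of $(X_{i+1},Y_2,\dots,Y_i)$, so
\[
\E[R\mid Y_1>0]\ge\frac\alpha4\cdot\frac58(1-Kp)-2\sigma^2\ge\frac\alpha8-C=:R_1 .
\]
Choose $\alpha$ so that $R_1-R_0\ge1$. Lemma~\ref{lem:comp} gives $\epsilon_K\ge1/(9\sigma^2\alpha^3K^3)$, as required.\hfill$\square$

\section{Conclusions}\label{sec:concl}
For a controller that observes both links, the worst-case relative AoI loss from allowing only $K$ active requests is of order $K^{-2}$. It is of order $K^{-3}$ for each request link with a finite third moment. Hence no finite capacity is exactly optimal for all links, but a capacity that depends only on the desired accuracy is nearly optimal for all of them.

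If the request delay is deterministic, the controller can compute the sampling times, so Theorem~\ref{thm:three} also applies when it observes only deliveries. For random request delays, we have not determined the rate under such local information. Sharp constants and nonlinear age penalties also remain open.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}
(a) Independent repetitions of a $K$-block form a policy of capacity $K$. Under this policy $\E[T_n^2]$ is bounded, since $T_n$ is at most the sum of a bounded number of the latest update service times. By \eqref{eq:area} and the renewal-reward theorem, its average AoI is $y+\E[J_0]/\E[G_N]$. This is at least $\Delta_K$, and $J_\beta=J_0-\beta G_N$.

For the upper bound in (c), take $N=2$ and $S_2=D_1+z$ with $z^2=\E[(X+Y)^2]$. Then $\E[I_2^2]=2z\,\E[I_2]$, so $\beta_K\le z\le\sqrt2\sigma$.

(b) Take a policy of capacity $K$ with $\Delta(\pi)<y+\beta$. Follow it through request $n$, and set $S_{n+1}=D_n$. Let $\mathcal A_n$ be the expected area in \eqref{eq:area}. Then
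\[
\E[J_\beta]=\mathcal A_n-(y+\beta)\E[D_n]+(x+y)\E[T_n]+\tfrac12x_2-\beta x .
\]
Here $\E[D_n]\ge(n-1)x\to\infty$ and $\E[T_n]\le\sqrt{2\mathcal A_n}=O(\sqrt{\E[D_n]})$. So $\E[J_\beta]<0$ for large $n$, that is, $\E[J_0]<\beta\,\E[G_N]$.

By definition $J_0\ge\frac12\sum_{i=2}^{n+1}X_i^2$, and by \eqref{eq:id} $J_0\ge\frac12\sum_{i=1}^nY_i^2$. Hence $\E[J_0]\ge n\sigma^2/4$, which completes (b).

Finally, the Cauchy--Schwarz inequality gives $\E[J_0]\ge\E[G_N]^2/(2n)$. Multiplying the last two bounds shows that $\beta>\sigma/\sqrt8$ for every $\beta>\beta_K$. This is the lower bound in (c).

\subsection{Proof of Lemma~\ref{lem:drain}}\label{app:drain}
Measure time from $G_b$. Draw service times for all $r$ probes, whether or not they are sent, and let $H$ be the sum of their update service times. Let $X'$ be the service time of the closing request. If a probe is in the controller server at time $\tau$, let $\xi$ be its service time and $\rho\le\xi$ its remaining service time. Otherwise let $\xi=\rho=0$.

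A probe's packet waits at most $\tau$ plus the update service times of earlier probes. So the terms $f_i$ in \eqref{eq:id} sum to at most $H\tau+H^2/2$.

At time $\tau$, the latest sample is at most $g(\tau)+\xi$ old. This is clear if $\tau\ge t_r$. Otherwise, suppose that $l<r$ probes have been sampled by then. We have $\tau\ge t_l$, and the latest sample is at most $d_{l+1}+\xi\le g(\tau)+\xi$ old.

The sampler server is busy until $\tau$. It then idles for at most $\rho+X'$ in total, and the drain ends by time $\tau+\rho+H+X'$. Since $h_i\le U_i(T_{i-1}+U_i)$,
\[
\sum_{i>b}h_i\le(\rho+X')\bigl(g(\tau)+2\xi+H+X'\bigr).
\]
The cost of the drain is therefore at most
\[
\varphi(\tau)+H\tau+(\rho+X')g(\tau)+C(H^2+\xi^2+X'^2).
\]
At most $\tau/d_1$ probes are sent, at times before $\tau$ that are at least $d_1$ apart. Each probe's service time is independent of its sending time. Summing over probes gives $\E[\xi^2]\le x_2\tau/d_1$, as well as
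\[
\E[\xi^2]\le\sum_{l\ge0}\E[X^2;X>ld_1]\le x_2+\frac{\E[X^3]}{d_1},\qquad
\E[\rho]\le\sum_{l\ge0}\E[(X-ld_1)^+]\le x+\frac{x_2}{2d_1}.
\]
With $\E[H]=ry$ and $\E[H^2]\le ry_2+r^2y^2$, this proves \eqref{eq:drain}.

Now let $\sigma=1$, so that $x,x_2\le1$. For $s=2$, take all spacings equal to $d=(1+ry_2)/x$. Then $g(\tau)\le d+\min\{\tau,\tau^2/(rd)\}$. The last two terms in the bracket of \eqref{eq:drain} sum to at most
\[
xd+1+\frac{x\tau^2}{rd}+\frac{2\tau}d .
\]
This is at most $C\Psi_r(\tau)$, because $xd=1+ry_2$, $x\tau^2/(rd)\le\eta_r\tau^2$, and $2\tau/d=2\eta_rrx\tau\le\eta_r(r^2x^2+\tau^2)$.

For $s=3$, take $d=1+ry_2$ and $t_l=drl/(r+1-l)$. Then $d_1=d\ge1$ and $t_r=dr^2$. The spacings increase, and they satisfy
\[
d_{l+1}=\frac{dr(r+1)}{(r-l)(r+1-l)}\le\frac{2(t_l+dr)^2}{dr^2}.
\]
Hence $g(\tau)\le4d+4\tau^2/(dr^2)=4d+4\eta_r\tau^2$ for all $\tau$. Also $x+x_2/d\le2$ and $\E[X^3]/d\le\Lambda$. The claim follows.

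\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
No packet after $a$ is delivered before $D_a$. Hence the event that $a$ is a head, the size $k$ of its round, and the sampling times in that round are determined by $\omega$, the $X_i$, and $Y_1,\dots,Y_a$. Given these, $Y_{a+1},Y_{a+2},\dots$ are i.i.d.\ copies of $Y$. We use this fact in the first two steps.

\emph{Forward link.} In a $j$-long round, $T_b=D_a-G_b+\sum_{a<i\le b}Y_i$. So $\rs{T_b}\le\ell_j+jyP_j$, which gives the first bound in \eqref{eq:m1}.

In a $2j$-long round, consider the packets of ranks $j+1,\dots,2j$. Their total service time has mean $jy$ and second moment at least $\max\{jy_2,j^2y^2\}$. Each has $D_a-G_i\ge D_a-G_{a+2j-1}$. Thus
\[
\Gamma_j\ge\tfrac18(jy_2+j^2y^2)P_{2j}+jy\,\ell_{2j}\ge A_{2j}/32 .
\]

\emph{Duration of a round.} For any round, let $Z=\sum_{a<i<a+k}Y_i$. Let $Z^-$ be the same sum for the preceding round, or $0$ if there is none. Packet $a$ is sampled no earlier than the delivery of the preceding head, so $W_a\le Z^-$. Therefore $D_a-G_b\le Z^-+Y_a$, which gives $\ell_j\le ny$. The bound $P_j\le n$ is immediate.

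Define
\[
Q=D_{a+k-1}-G_a+U_{a+k}\le Z^-+Y_a+Z+U_{a+k}.
\]
In a $j$-long round, both $T_b$ and $G_{a+k}-G_a$ are at most $Q$.

Let $Z^\circ$ be the sum of $Y_i-y$ over the packets of ranks $2,\dots,j$ in a round. Then $Z\le jy+|Z^\circ|+H$, where $H=0$ in a round that is not $j$-long. The expected sum of $Y_a^2+(Z^\circ)^2$ over all rounds is at most $ny_2$. Applying the bound on $Z$ to each $j$-long round and to its predecessor gives
\[
\rs{Q^2}\le C\bigl(ny_2+j^2y^2P_j+\Gamma_j\bigr).
\]
Since $\eta_jy_2\le j^{-s}$ and $\eta_j\le1/j$, we obtain
\begin{equation}\label{eq:Q}
\eta_j\rs{Q^2}\le CE_j .
\end{equation}
This gives the second bound in \eqref{eq:m1}.

\emph{Reverse link.} Mark request $i\le n+1$ if packet $i-1$ has rank at least $j$. The mark is independent of $X_i$, and the expected number of marks is at least $jP_{2j}$. The requests marked by one $j$-long round are $b+1,\dots,a+k$, and their service times sum to at most $Q$. Hence
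\[
jxP_{2j}\le\rs{Q},\qquad jx_2P_{2j}\le\rs{Q^2}.
\]
Using $jxQ\le j^2x^2/128+32Q^2$ and $\eta_{2j}\le\eta_j$, we get
\[
B_{2j}\le4\eta_j(jx_2+j^2x^2)P_{2j}\le\tfrac1{32}B_j+132\,\eta_j\rs{Q^2}.
\]
Together with \eqref{eq:Q}, this completes \eqref{eq:m2}.

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
At time $0$ the controller sees whether $Y_1=0$. If so, let it wait $(\beta_\infty-x)^+$ and send a closing request. If not, let it follow the given $\infty$-block. By Lemma~\ref{lem:block}(a),
\begin{equation}\label{eq:c1}
0\le\tfrac12y_2-\beta_\infty y+(1-p)\kappa(\beta_\infty)+pR_0 .
\end{equation}

Take $\beta\in(\beta_K,2\sigma)$ close to $\beta_K$. Split the block of Lemma~\ref{lem:block}(b) at the packets with $W_i=0$. Given the past, each of the boundedly many pieces is a $K$-cycle. So some $K$-cycle has negative expected cost. When $Y_1=0$, a cycle has $N=2$ and $R=\varphi(S_2+X_2)$, whose conditional mean is at least $\kappa(\beta)$. Thus
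\begin{equation}\label{eq:c2}
0>\tfrac12y_2-\beta y+(1-p)\kappa(\beta)+pR_1 .
\end{equation}

Using the wait $(\beta-x)^+$ in the definition of $\kappa(\beta_\infty)$ gives $\kappa(\beta_\infty)\le\kappa(\beta)+(\beta-\beta_\infty)\max\{\beta,x\}$. Combining this with \eqref{eq:c1} and \eqref{eq:c2},
\[
p(R_1-R_0)\le(\beta-\beta_\infty)\bigl(y+\max\{\beta,x\}\bigr)\le3\sigma(\beta-\beta_\infty).
\]
Let $\beta\downarrow\beta_K$ and use $\Delta_\infty\le y+\sqrt2\sigma\le3\sigma$.

\end{document}
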